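\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath}

\def\R{\mathbb{R}}
\def\HM{\mathcal{H}_M}
\def\I{\mathcal{I}}
\def\one{\mathbf{1}}
\def\loynes{\theta^*}
\def\eps{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Overestimating Loynes' exponent when the phases are hidden}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loynes' exponent governs the tail of the stationary waiting time at a
single server queue. Suppose that the increments take finitely many
values and are modulated by an unobserved irreducible Markov chain, of
which one knows only that it has at most $M$ phases. How unlikely can a
consistent estimator make it that the exponent is overestimated by
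$\eps$? The best such probability decays exponentially in the number of
observations. We prove that, if the exponent is positive and finite, its
rate of decay has exact order $\eps^{\lfloor M/m\rfloor+1}$ as
$\eps\downarrow0$, where $m$ is the least number of phases that can
generate the increments. Thus the rate is quadratic precisely when
$M<2m$, and one power of $\eps$ is lost for every further copy of the
source that fits into the model. A single estimator attains this order at
every such source. The proof rests on a sharp one-sided H\"older bound for
the scaled cumulant generating function in terms of the relative entropy
rate.
\end{abstract}

\section{Introduction}
Let $\{X(n)\}$ be stationary and ergodic with negative mean, and put
$S(n):=X(1)+\cdots+X(n)$. The waiting times at a queue with these
increments obey Lindley's recursion $W(n+1)=[W(n)+X(n+1)]^+$
\cite{Lindley52}, whose stationary solution was constructed by Loynes
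\cite{Loynes62}. Define the scaled Cumulant Generating Function (sCGF) and
Loynes' exponent by
\begin{align*}
\lambda(\theta):=\lim_{n\to\infty}\frac1n\log E\bigl[e^{\theta S(n)}\bigr],
\qquad \loynes:=\sup(\theta:\lambda(\theta)\le0).
\end{align*}
Glynn and Whitt \cite{Glynn94} showed that the stationary waiting time
satisfies $x^{-1}\log P(W>x)\to-\loynes$, provided that $\lambda$ is finite
near $\loynes$, that $\lambda(\loynes)=0<\lambda'(\loynes)$, and that
$E[e^{\loynes S(n)}]$ is finite for each $n$. When $\loynes$ has to be
inferred from data, overestimation is the unsafe error, as it leads to
buffers that are too small.

Duffy and Meyn \cite{Duffy11} conjectured that there are, in broad
generality, estimates of $\loynes$ that satisfy a Large Deviation Principle
(LDP) with a rate function $J$ vanishing only at $\loynes$. Their evidence
includes a theorem for increments that form a finite state Markov chain.
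In that theorem the state of the chain is observed, while in the usual
models of bursty traffic it is hidden and the number of states is not known
exactly. We determine how much of the theorem survives for such sources.
Overestimation can still be made exponentially unlikely, but $J$ is forced
to be flat to the right of $\loynes$, and we find the exact order of that
flatness.

\section{Overestimating Loynes' exponent, a power law}

If all you know is that $X(1),\ldots,X(n)$ come from a source with at most
$M$ hidden phases, how small can you make the probability of overestimating
$\loynes$ by $\eps$?

Fix a finite set $\Sigma\subset\R$ of increment values. A
\emph{representation} with $N$ phases is a family $A=(A(a))_{a\in\Sigma}$
of non-negative $N\times N$ matrices whose sum is stochastic and
irreducible. It defines a Markov additive process with phases $\{Z(n)\}$,
in which $A(a)_{ij}$ is the probability that $X(n)=a$ and $Z(n)=j$ given
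that $Z(n-1)=i$. If $\phi$ is the stationary distribution of the phase, the
increments have the ergodic law
\[
P(w)=\phi A(w)\one,\qquad
A(w):=A(a_1)\cdots A(a_n)\ \text{ for } w=a_1\cdots a_n .
\]
Let $\HM$ be the set of laws that have a representation with at most $M$
phases. The \emph{order} of $P$ is the least number of phases in any of its
representations. With $A_\theta:=\sum_ae^{\theta a}A(a)$ and $\rho$ the
spectral radius, the sCGF is $\lambda_P(\theta)=\log\rho(A_\theta)$. It is
convex and analytic, and is Lipschitz with constant $\max_{a\in\Sigma}|a|$.
We write $\loynes_P\in[0,\infty]$ for the exponent. For $x\ge0$ we have
$\loynes_P\ge x$ if and only if $\lambda_P(x)\le0$. If
$0<\loynes_P<\infty$, then $\lambda_P'(0)<0<\lambda_P'(\loynes_P)$.

Estimates $\loynes(n)\in[0,\infty]$, computed from $X(1),\ldots,X(n)$, are
\emph{consistent on $\HM$} if they converge in probability to $\loynes_Q$
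under every $Q\in\HM$.

\begin{theorem}
\label{thm:main}
Let $P\in\HM$ have order $m$, assume that $0<\loynes_P<\infty$, and put
$k:=\lfloor M/m\rfloor$. There are $c_1,c_2,\eps_0>0$, depending on $P$ and
$M$, such that the following hold for $0<\eps<\eps_0$.

(i) All estimates that are consistent on $\HM$ satisfy
\[
\liminf_{n\to\infty}\frac1n\log P\bigl(\loynes(n)\ge\loynes_P+\eps\bigr)
\ge-c_2\,\eps^{k+1}.
\]
If they satisfy the LDP under $P$ with rate function $J$, then
$J(\loynes_P+\eps)\le c_2\,\eps^{k+1}$.

(ii) The estimates in equation \eqref{eq:est}, which depend only on
$\Sigma$ and $M$, are consistent on $\HM$ and satisfy
\[
\limsup_{n\to\infty}\frac1n\log P\bigl(\loynes(n)\ge\loynes_P+\eps\bigr)
\le-c_1\,\eps^{k+1}.
\]
\end{theorem}

Part (i) comes from an explicit family of sources. Part (ii) says that no
other sources do more harm, and it is deduced from the following
inequality. Here $h(Q|P)$ is the relative entropy rate, which is defined in
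equation \eqref{eq:h}.

\begin{theorem}
\label{thm:holder}
Let $P\in\HM$ have order $m$ and put $k:=\lfloor M/m\rfloor$. For every
compact $\Theta\subset\R$ there is a constant $K$ such that
\[
\lambda_Q(\theta)\ge\lambda_P(\theta)-K\,h(Q|P)^{1/(k+1)}
\qquad\text{for all } Q\in\HM \text{ and } \theta\in\Theta .
\]
\end{theorem}

Proposition \ref{prop:ring} below shows that the power $1/(k+1)$ cannot be
increased if $0<\loynes_P<\infty$ and $\Theta$ is a neighborhood of
$\loynes_P$. Nothing is assumed about the mixing time of $Q$, and its
transition probabilities may be zero or arbitrarily small.

{\bf Earlier work.}
Three lines of work bear on these theorems. (I) The plug-in estimator of
Duffield et al.\ \cite{Duffield95} satisfies the LDP for bounded i.i.d.\
increments \cite{Duffy05} and, as Duffy and Williamson \cite{Duffy15}
proved, for all i.i.d.\ increments. Observed Markov chains are treated in
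\cite{Paschalidis01} and \cite{Duffy11}. Henkes, van Parys and Zwart
\cite{Henkes26} study the effect of overestimation on ruin probabilities
for i.i.d.\ increments. Their perturbation that raises the exponent by
$\eps$ costs $O(\eps^2)$ in relative entropy, as in the case $k=1$ here.
(II) The extremal estimators of Zeevi and Glynn \cite{Zeevi04} need only
mixing conditions, but converge logarithmically. (III) Surplus components
are known to slow down the estimation of parameters. For a mixture of $M$
distributions near one of $m$, the local minimax rate is
$n^{-1/(4(M-m)+2)}$ \cite{Heinrich18}; see also \cite{Chen95}. For hidden
Markov models, Gassiat and Rousseau \cite{Gassiat14} identify nearly
reducible chains as an obstacle when there are too many states, Abraham,
Gassiat and Naulet \cite{Abraham23} find minimax rates for two states near
independence, and Gassiat and Boucheron \cite{Gassiat03} find error
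exponents for estimating the order. We know of no earlier determination of
the optimal error rate for Loynes' exponent, or for the sCGF, with hidden
phases. In contrast with mixtures, the answer depends on the ratio of $M$
to $m$ rather than on their difference.

{\bf Relative entropy and an optimal estimation scheme.}
Throughout, $A$ is a representation of $P$ with $m$ phases, and $K$ denotes
a finite constant that may change from line to line. The pairs
$(X(n),Z(n))$ form an irreducible Markov chain on the finite set of their
possible values. Let $p$ be its transition matrix and $\mathbf P$ its
stationary law. By \cite[Section 6.5.3]{Dembo98}, its empirical process
satisfies the LDP with the good rate function
\[
h(\mu):=-\Ent(\mu)-\int\log p(y_1,y_2)\,d\mu
\]
on stationary laws $\mu$, where $\Ent$ is the entropy rate. Let $L(n)$ be
the empirical process of the increments, which we take to be the uniform
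distribution on the $n$ shifts of the periodic extension of
$X(1),\ldots,X(n)$. By the contraction principle, $\{L(n)\}$ satisfies the
LDP with the good rate function
\begin{equation}
\label{eq:h}
h(\nu|P):=\min\{h(\mu):\text{the increments have law $\nu$ under }\mu\}.
\end{equation}
We use three standard properties of it.

First, let $H$ denote relative entropy and let a subscript $n$ indicate the
law of $n$ consecutive terms. The chain rule gives
$H(\mu_n|\mathbf P_n)\le H(\mu_1|\mathbf P_1)+(n-1)h(\mu)$ and
$n^{-1}H(\mu_n|\mathbf P_n)\to h(\mu)$. It also gives
$H(\mu_1|\mu_1p)\le h(\mu)$. By irreducibility and Pinsker's inequality,
\[
H(\mu_1|\mathbf P_1)\le K\|\mu_1-\mathbf P_1\|^2
\le K\|\mu_1-\mu_1p\|^2\le Kh(\mu).
\]
Hence
\begin{equation}
\label{eq:finite}
\sum_{w\in\Sigma^n}\Bigl(\sqrt{\nu(w)}-\sqrt{P(w)}\Bigr)^2
\le H(\nu_n|P_n)\le(n+K)\,h(\nu|P).
\end{equation}
In particular, $h(\nu|P)=0$ only if $\nu=P$.

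Second, for $E_n\subset\Sigma^n$ we have
$H(Q_n|P_n)\ge-Q(E_n)\log P(E_n)-\log2$. With \eqref{eq:finite} this gives
Bahadur's bound \cite{Bahadur60}:
\begin{equation}
\label{eq:bahadur}
Q(E_n)\to1\quad\text{implies}\quad
\liminf_{n\to\infty}\frac1n\log P(E_n)\ge-h(Q|P).
\end{equation}

Third, $h(\mu)$ is the average of $h$ over the ergodic components of $\mu$
\cite[Theorem 8.4]{Walters82}. So if $\nu$ is a finite mixture of ergodic
laws $Q_i$, then $h(\nu|P)\ge\min_ih(Q_i|P)$.

Metrize weak convergence by
$\dist(\nu,\nu'):=\sum_w(2|\Sigma|)^{-|w|}|\nu(w)-\nu'(w)|$, where $|w|$ is
the length of the word $w$. In the spirit of Hoeffding's test
\cite{Hoeffding65}, we report the largest exponent among the sources that
fit the data:
\begin{equation}
\label{eq:est}
\loynes(n):=\sup\bigl\{\loynes_Q:\ Q\in\HM,\ \dist(L(n),Q)\le n^{-1/4}\bigr\},
\qquad\sup\emptyset:=0 .
\end{equation}
Define also $J_M(x):=\inf\{h(Q|P):Q\in\HM,\ \loynes_Q\ge x\}$.

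\begin{proposition}
\label{prop:est}
The estimates \eqref{eq:est} are consistent on $\HM$. For every $P\in\HM$
and $x>\loynes_P$ we have $J_M(x)>0$ and
\[
\limsup_{n\to\infty}\frac1n\log P(\loynes(n)\ge x)\le-J_M(x).
\]
\end{proposition}

By \eqref{eq:bahadur}, no consistent estimates have a rate above $J_M(x+)$.
So the scheme is exactly optimal at every continuity point of the monotone
function $J_M$.

To prove Proposition \ref{prop:est}, let $\mathcal K$ be the compact set of
limits of sequences $Q_j\in\HM$ with $\liminf_j\loynes_{Q_j}\ge x$. Take
such a sequence, with limit $\nu$. Along a subsequence its representations
converge to a family $B$, possibly reducible, and their stationary
distributions converge to a stationary distribution of $B_0$. Thus $\nu$ is
a mixture of the laws generated by the recurrent classes of $B$. By
continuity, $\rho(B_x)\le1$. The same holds for principal submatrices, so
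each of these laws is a member of $\HM$ with exponent at least $x$. It
follows that $\inf_{\mathcal K}h(\cdot|P)=J_M(x)$. As $P$ is ergodic, it
also follows that $P\notin\mathcal K$, and so $J_M(x)>0$.

Fix $\delta>0$. By compactness, for large $n$ the event $\loynes(n)\ge x$
implies that $L(n)$ is within $\delta$ of $\mathcal K$. Applying the LDP and
letting $\delta\downarrow0$ gives the stated bound. Finally, the partial
sums of $\sum_t(A_0^t-\one\phi)$ are bounded, so the frequency of a word $w$
has variance at most $K|w|/n$. Hence $E[\dist(L(n),P)]=O(n^{-1/2})$ and
$P(\loynes(n)\ge\loynes_P)\to1$, which completes the proof of consistency.

{\bf Sources that are hard to tell from $P$.}
We run $k$ copies of $P$ and switch between them at a small rate $t$. The
switching is arranged so that a drift in the increments affects their
likelihood only after it has passed around a ring of length $k$.

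\begin{proposition}
\label{prop:ring}
Under the assumptions of Theorem \ref{thm:main}, for all small $\eps>0$
there is a source $Q$ with at most $km$ phases such that
$\loynes_Q=\loynes_P+\eps$ and $h(Q|P)\le K\eps^{k+1}$.
\end{proposition}

For the proof, let $g$ solve Poisson's equation
$(I-A_0)g=\sum_aaA(a)\one-\lambda_P'(0)\one$, and set
\[
\xi(i,a,j):=\gamma\bigl(a-\lambda_P'(0)+g_j-g_i\bigr),
\]
with $\gamma>0$ so small that $|\xi|\le1/(2k)$. Then
$\sum_{a,j}A(a)_{ij}\xi(i,a,j)=0$ for each $i$. That is,
$\xi_n:=\xi(Z(n-1),X(n),Z(n))$ is a martingale difference sequence under
$\mathbf P$.

Index $k\times k$ matrices by $0,\ldots,k-1$. Let
$D:=\mathrm{diag}(0,1,\ldots,1)$. Let $\Omega$ be the signed cyclic shift,
whose non-zero entries are $\Omega_{u-1,u}=1$ for $1\le u<k$ and
$\Omega_{k-1,0}=-1$. Let $O$ be an orthogonal matrix with first row
$k^{-1/2}\one^{\top}$, and put
\[
\Gamma(y):=O^{\top}(y\Omega-D)O
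=\tfrac1k\one\one^{\top}-I+y\,O^{\top}\Omega O .
\]
The entries of the orthogonal matrix $O^\top\Omega O$ lie in $[-1,1]$, so
$I+t\Gamma(y)$ is strictly positive if $0<t<1$ and $|y|\le1/(2k)$. Define
\[
B^t(a)_{(i,u),(j,v)}:=A(a)_{ij}\,\bigl(I+t\,\Gamma(\xi(i,a,j))\bigr)_{uv}.
\]
As $\Gamma(0)\one=0$ and $\xi$ has conditional mean zero, this is a
representation with $km$ phases. Call its law $Q_t$.

We first bound $h(Q_t|P)$. Start $B^t$ from the product of $\phi$ and the
uniform distribution. With respect to $\mathbf P$, the increments and the
first coordinates of the phases then have density $v_0(n)$ up to time $n$,
where the row vector $v(n)$ is given by
\[
v(n):=(1,0,\ldots,0)\,(I-tD+t\xi_1\Omega)\cdots(I-tD+t\xi_n\Omega).
\]
Put $s_u(n):=\mathbf E[v_u(n)^2]$. The martingale property removes the
cross terms, leaving
\begin{align*}
s_0(n)\le s_0(n+1)&\le s_0(n)+t^2s_{k-1}(n),\\
s_u(n+1)&\le(1-t)s_u(n)+t^2s_{u-1}(n)\qquad(1\le u<k).
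\end{align*}
By induction on $n$, we have $s_u(n)\le t^us_0(n)$ for all $u$. Therefore
$s_0(n)\le(1+t^{k+1})^n$. Starting in stationarity multiplies the density
by at most a constant. By Jensen's inequality, relative entropy is at most
the logarithm of the second moment of the density, and so
\[
h(Q_t|P)\le t^{k+1}.
\]

We next locate the exponent. Write $\loynes=\loynes_P$, let $r>0$ satisfy
$A_{\loynes}r=r$, and let
$\tilde A(a)_{ij}:=e^{\loynes a}A(a)_{ij}r_j/r_i$ be the twisted
representation. Its mean increment is $\lambda_P'(\loynes)$, so under it
$\xi$ has stationary mean
$\bar\xi=\gamma(\lambda_P'(\loynes)-\lambda_P'(0))>0$. The matrix
$\Gamma(\bar\xi)$ has positive off-diagonal entries, and hence a real
eigenvalue $\sigma$ with a positive right eigenvector $z$. Its
characteristic polynomial is $x(x+1)^{k-1}+\bar\xi^{\,k}$, so $\sigma<0$.

Now $B^t_{\loynes}$ is diagonally similar to $\tilde A_0\otimes I+t\Xi$,
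where $\Xi$ has blocks $\sum_a\tilde A(a)_{ij}\Gamma(\xi(i,a,j))$. The
stationary average over $i$ of the blocks of $\Xi(\one\otimes z)$ is
$\Gamma(\bar\xi)z=\sigma z$. We may therefore solve
$(I-\tilde A_0\otimes I)f=(\Xi-\sigma I)(\one\otimes z)$ for $f$, and obtain
\[
(\tilde A_0\otimes I+t\Xi)(\one\otimes z+tf)
=(1+\sigma t)(\one\otimes z+tf)+O(t^2).
\]
The vector $\one\otimes z+tf$ is positive for small $t$, so
$\lambda_{Q_t}(\loynes)=\sigma t+O(t^2)$. By the Lipschitz property,
$\rho(B^t_{\loynes+\eps})\le1$ at $t=K\eps$ for a suitable $K$, while
$\rho(B^0_{\loynes+\eps})>1$. Hence $\lambda_{Q_t}(\loynes+\eps)=0$ for some
$t\in(0,K\eps]$. As $\lambda_{Q_t}(\loynes)<0$, convexity shows that $Q_t$
has exponent $\loynes+\eps$. This proves Proposition \ref{prop:ring}.

Theorem \ref{thm:main} now follows from Theorem \ref{thm:holder}. For the
first claim in (i), apply \eqref{eq:bahadur} to the source with exponent
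$\loynes_P+2\eps$. For the second, apply it to the source with exponent
$\loynes_P+\eps$ and the events $|\loynes(n)-\loynes_P-\eps|\le\delta$, and
use the lower semi-continuity of $J$. For (ii), if $Q\in\HM$ has
$\loynes_Q\ge\loynes_P+\eps$, then
\[
0\ge\lambda_Q(\loynes_P+\eps)
\ge\lambda_P'(\loynes_P)\,\eps-Kh(Q|P)^{1/(k+1)} .
\]
Thus $J_M(\loynes_P+\eps)\ge c_1\eps^{k+1}$, and Proposition
\ref{prop:est} applies.

{\bf An inequality for non-negative matrices.}
The proof of Theorem \ref{thm:holder} uses the following lemma. Informally,
if the Perron root of $C$ is $\eps$ below $1$, then no line of matrices
through $C$, in a direction dominated by $C$, keeps an eigenvalue much
closer to $1$ than that.

\begin{lemma}
\label{lem:pos}
For every $M$ and $\beta$ there is a constant $K$ with the following
property. Let $C$ be a non-negative square matrix of size at most $M$, with
$\rho(C)\le1-\eps$ for some $\eps\in(0,1)$. Let $Y$ be a complex matrix with
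$|Y_{ij}|\le\beta C_{ij}$ for all $i,j$. Then
\[
\max_{|z|\le\eps,\,|y|\le1}\bigl|\det(zI+I-C-yY)\bigr|
\le K\max_{|y|\le1}\bigl|\det(I-C-yY)\bigr| .
\]
\end{lemma}

To prove this, let $N$ be the size of $C$, and let $\Delta_S(y)$ be the
principal minor of $I-C-yY$ on the index set $S$. Write $\|\cdot\|$ for the
maximum modulus on the unit disc. The determinant on the left is
$\sum_Sz^{N-|S|}\Delta_S(y)$, so it suffices to prove that
\begin{equation}
\label{eq:minor}
\eps\,\|\Delta_{S\setminus\{i\}}\|\le K\|\Delta_S\|\qquad(i\in S).
\end{equation}
Principal submatrices inherit the hypotheses, so we may take
$S=\{1,\ldots,N\}$. Then $g:=\Delta_{S\setminus\{i\}}/\Delta_S$ is the
$(i,i)$ entry of $(I-C-yY)^{-1}$, and
$g(0)=\sum_n(C^n)_{ii}\le\sum_n\rho(C)^n\le1/\eps$.

Suppose that there is a sequence of instances along which the best constant
in \eqref{eq:minor} tends to infinity. We suppress its index and pass to
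subsequences freely. Say that a statement holds for \emph{generic} $y$ if
it holds for all but finitely many $y$ in some disc about $0$, with the disc
and the exceptions independent of the index. We show that $g(y)=O(g(0))$
for generic $y$. Lagrange interpolation of $\Delta_{S\setminus\{i\}}$ at $N$
such points then gives \eqref{eq:minor} along a subsequence, which is a
contradiction.

Consider sequences $f$ of rational functions of bounded degree with
$0\le f(0)<\infty$. Call $f$ \emph{regular} if $|f|\le Kf(0)$ on a fixed
disc about $0$. Call it \emph{fading} if $f(y)=o(f(0))$ for generic $y$.
Call it \emph{tame} if it is the sum of a regular sequence and a fading
one; the zero sequence counts as both. A tame sequence has $f(y)=O(f(0))$
for generic $y$. As the values at $0$ are non-negative, sums and products of
tame sequences are tame. We claim that if $f$ is tame and $f(0)<1$, then
$1/(1-f)$ is tame along a subsequence.

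Write $f=a+b$, with $a$ regular and $b$ fading, and put
$\alpha:=1-a(0)>b(0)$. The function $u:=(1-a)/\alpha$ has $u(0)=1$ and no
poles in a fixed disc. Write $u=\gamma q_1/q_2$, where $\gamma>0$ and
$q_1,q_2$ are coprime polynomials of norm one. We may assume that $q_1$ and
$q_2$ converge. By Hurwitz's theorem, the limit of $q_2$ has no zeros inside
the disc. If $\gamma$ is bounded, then $u$ is bounded on a smaller disc, so
$|u|\ge1/2$ on a still smaller one and $1/(1-a)$ is regular. If
$\gamma\to\infty$, then $u(y)\to\infty$ for generic $y$ and $1/(1-a)$ is
fading. In both cases, for generic $y$ we eventually have
$|1-a(y)|\ge\alpha/2$. Since $b(y)=o(\alpha)$, we eventually have
$|1-f(y)|\ge\alpha/4$ as well. The difference
\[
\frac1{1-f}-\frac1{1-a}=\frac{b}{(1-a)(1-f)}
\]
is at least $b(0)/\alpha^2$ at $0$ and is $o(b(0)/\alpha^2)$ at generic $y$.
It is therefore fading, which proves the claim.

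We finish with Kleene's elimination of states \cite{Kleene56}. Give the edge
$(u,v)$ the weight $(C+yY)_{uv}$. Let $g^j_{uv}$ be the total weight of the
paths of positive length from $u$ to $v$ with all interior vertices in
$\{1,\ldots,j\}$. These sums converge near $y=0$, so that
$g^{j-1}_{jj}(0)<1$ and
\[
g^j_{uv}=g^{j-1}_{uv}+g^{j-1}_{uj}\bigl(1-g^{j-1}_{jj}\bigr)^{-1}g^{j-1}_{jv}.
\]
The edge weights $g^0_{uv}$ are regular. Hence $g=1+g^N_{ii}$ is tame, and
Lemma \ref{lem:pos} is proved.

{\bf Proof of Theorem \ref{thm:holder}.}
Suppose that the theorem fails. Then there is a sequence of pairs
$(Q,\theta)\in\HM\times\Theta$ along which
$\lambda_P(\theta)-\lambda_Q(\theta)$ is positive and its ratio to
$h^{1/(k+1)}$ tends to infinity, where $h:=h(Q|P)>0$. The difference is
bounded, so $h\to0$. Let $\eps$ be the smaller of the difference and
$h^{1/(k+2)}$. Then
\begin{equation}
\label{eq:contra}
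\eps\to0,\qquad\lambda_Q(\theta)\le\lambda_P(\theta)-\eps,\qquad
h=o(\eps^{k+1}).
\end{equation}
Again we suppress the index and pass to subsequences freely. Constants,
and the word ``bounded'', are uniform in the index. We may assume that $Q$
has a representation $B$ with a fixed number of phases and stationary
distribution $\pi$, and that $B\to B^\infty$. Let $\delta_n^2$ be the left
side of \eqref{eq:finite} with $\nu=Q$, so that $\delta_n^2\le K(n+1)h$. We
use repeatedly that $Q(w)\le2P(w)+2(\sqrt{Q(w)}-\sqrt{P(w)})^2$.

The plan is to define a supremum $\Phi(s)$ of determinants and to estimate
it in two incompatible ways. As in the identification theory of functions
of Markov chains \cite{Blackwell57}, the Cayley--Hamilton theorem limits the
number of statistics that need to be examined. Here it is applied only to
the slow modes, of which there are at most $k$.

\emph{Step 1: removing the classes that do not generate $P$.}
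Call a recurrent class of $B^\infty$ \emph{good} if it generates the law
$P$. A good class has at least $m$ phases, so the number $k'$ of good
classes is at most $k$. Let $R$ be the union of the other recurrent
classes. We show that
\begin{equation}
\label{eq:bad}
\pi(R)\le\eps^{k+1-o(1)} .
\end{equation}
Let $R'$ be one of these classes and $Q'\ne P$ its law. Let $E_n$ be the
event that $\dist(L(n),P)\ge\dist(Q',P)/2$. By the LDP there is $c>0$ such
that $P(E_n)\le e^{-cn}$ for large $n$. By the ergodic theorem, for large
$n$ the event $E_n$ has probability at least $1/2$ under $B^\infty$ started
anywhere in $R'$. Since $B(a)\ge(1-o(1))B^\infty(a)$ entry-wise,
\[
\tfrac12\,\pi(R')(1-o(1))^n\le Q(E_n)\le2e^{-cn}+2\delta_n^2 .
\]
Taking $n=\lceil(k+1)c^{-1}\log(1/\eps)\rceil$ proves \eqref{eq:bad}.

Delete the phases in $R$ from $B$ and $\pi$ to obtain $\hat B$ and
$\hat\pi$, and put $\hat Q(w):=\hat\pi\hat B(w)\one$. Then $\hat Q\le Q$, and
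on $\Sigma^n$ the difference has total mass at most $(n+1)\pi(R)$. For
$f:\Sigma^n\to\mathbb C$, with $\|f\|_4$ the norm in $L^4(P)$, we have
\begin{equation}
\label{eq:compare}
\Bigl|\sum_wf(w)\bigl(\hat Q(w)-P(w)\bigr)\Bigr|
\le2\|f\|_4\Bigl(\delta_n+\bigl((n+1)\pi(R)\bigr)^{3/4}\Bigr)
+3\|f\|_\infty\delta_n^2 .
\end{equation}
To see this, apply the Cauchy--Schwarz inequality to
$Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$, and apply H\"older's
inequality to $Q-\hat Q\le\min(Q-\hat Q,2P)+2(\sqrt Q-\sqrt P)^2$.

\emph{Step 2: an algebra of statistics.}
Consider formal sums $F=\sum_wF(w)\,w$ over finite words, with complex
coefficients, multiplied by concatenation. Let $F_n$ be the restriction of
the coefficients to $\Sigma^n$. The sums with
$\|F\|:=\sum_n2^n\|F_n\|_\infty<\infty$ form a Banach algebra $\mathcal A$,
whose unit $1$ is the empty word. The evaluations
\[
A[F]:=\sum_wF(w)A(w),\qquad\hat F:=\sum_wF(w)\hat B(w)
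\]
are multiplicative. They are defined whenever
$\sum_n\|F_n\|_\infty<\infty$, and that sum bounds their operator norms on
$\ell^\infty$. Define the left ideal
$\I:=\{V\in\mathcal A:A[V]\one=0\}$ and
\[
\Phi(s):=\sup\bigl\{|\det(zI+\hat V)|:\ V\in\I,\ \|V\|\le1,\ |z|\le s\bigr\}.
\]
Note that $\Phi(\eps)>0$. Let $f$ be a polynomial of degree at most $M$ on a
complex normed space. By the maximum principle on complex lines, enlarging
a ball by a factor $\beta\ge1$ multiplies the supremum of $|f|$ by at most
$\beta^M$. Hence replacing the unit ball in $\Phi$ by any ball of $\I$ with
fixed radius and bounded center changes $\Phi$ by at most a constant
factor.

Put $T:=\sum_{a\in\Sigma}a$, the formal sum of the one-letter words, and
$U:=1-T\in\I$. The limit of $\hat T=\hat B_0$ is substochastic, and its
eigenvalue $1$ has algebraic multiplicity $k'$. So $k'$ eigenvalues of
$\hat U$ tend to $0$ and the others stay away from $0$. Let $q_1$ and $q_2$
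be the monic polynomials with these two sets of roots. The resultant of
$zq_1(z)$ and $q_2(z)$ stays away from $0$. Thus there is a polynomial $q$,
with bounded degree and coefficients, such that $q\equiv1$ modulo $zq_1$ and
$q\equiv0$ modulo $q_2$. Set $\Pi:=q(U)$. Then $\|\Pi\|$ is bounded,
$1-\Pi\in\I$, and $\hat\Pi$ is the spectral projection of $\hat U$, of rank
$k'$, for the small eigenvalues.

\emph{Step 3: statistics of degree at most $k$.}
Put $\kappa:=1/(1+\eps)$ and
$G:=(\eps+U)^{-1}=\sum_{n\ge0}\kappa^{n+1}T^n$. We show that, uniformly over
bounded $V\in\I$,
\begin{equation}
\label{eq:moments}
\eps\,\hat\pi\hat\Pi\hat G\one\to1,\qquad
\eps\,\hat\pi(\hat G\hat V)^l\hat G\one\to0\quad(1\le l\le k).
\end{equation}
Since $\eps A[G]\one=\one$, the corresponding expressions formed from
$\phi$ and $A$ equal $1$ and $0$ exactly. We compare them using
\eqref{eq:compare}.

Let $\omega_n:=e^{-\eps n/2}$. We claim that, for $0\le l\le k$, the sum
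$F=(GV)^lG$ satisfies
\begin{equation}
\label{eq:sizes}
\|F_n\|_4\le K(n+1)^{l/2}\omega_n,\qquad
\|F_n\|_\infty\le K(n+1)^l\omega_n .
\end{equation}
For small $\eps$ we have $\kappa e^{\eps/2}\le1-\eps/4$. So the claim holds
for $l=0$, and the same bounds hold for $F=\Pi G$. Assume it for $F$, and
evaluate all coefficients on the observed increments:
\[
(FVG)_n=\sum_{s=0}^n\kappa^{n-s+1}F_s
\sum_{j=0}^{n-s}\kappa^{-j}V_j\bigl(X(s+1),\ldots,X(s+j)\bigr).
\]
As $|V_j|\le K2^{-j}$, the inner sum is bounded. This gives the second
estimate for $l+1$.

The inner sum differs from
$\zeta_s:=\sum_{j\ge0}V_j(X(s+1),\ldots,X(s+j))$ by at most
$K(\eps+2^{-(n-s)})$. Replacing it by $\zeta_s$ therefore causes an error
whose $L^4$ norm is at most
\[
K(n+1)^{l/2}\omega_n\sum_{s=0}^n(1-\eps/4)^{n-s}\bigl(\eps+2^{-(n-s)}\bigr)
\le K(n+1)^{l/2}\omega_n .
\]
Let $\mathcal F_s$ be generated by the increments and phases of $\mathbf P$
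up to time $s$. Then
$\mathbf E[\zeta_s|\mathcal F_s]=(A[V]\one)_{Z(s)}=0$. Hence
$\zeta_s=\sum_{j\ge1}\zeta_{s,j}$, where
\[
\zeta_{s,j}:=\mathbf E[\zeta_s|\mathcal F_{s+j}]
-\mathbf E[\zeta_s|\mathcal F_{s+j-1}],\qquad|\zeta_{s,j}|\le K2^{-j}.
\]
For fixed $j$, the terms $\kappa^{n-s+1}F_s\zeta_{s,j}$ are martingale
differences in $s$. Burkholder's inequality \cite{Burkholder73}, in the form
$\|\sum_sd_s\|_4\le K(\sum_s\|d_s\|_4^2)^{1/2}$, bounds the $L^4$ norm of
their sum by $K2^{-j}(n+1)^{(l+1)/2}\omega_n$. Summing over $j$ completes
the proof of \eqref{eq:sizes}.

Now apply \eqref{eq:compare} to $f=\eps F_n$ and sum over $n$, using
$\eps\sum_n(n+1)^{\beta}\omega_n\le K\eps^{-\beta}$ for fixed $\beta\ge0$.
The errors in \eqref{eq:moments} are at most
\[
K\Bigl(\eps^{-k/2}(h/\eps)^{1/2}+\eps^{-k/2}\bigl(\pi(R)/\eps\bigr)^{3/4}
+\eps^{-k}(h/\eps)\Bigr).
\]
This tends to $0$ by \eqref{eq:contra} and \eqref{eq:bad}.

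\emph{Step 4: $\Phi(0)=o(\Phi(\eps))$.}
First let $V\in\I$ be bounded, with $\hat V=\hat\Pi\hat V\hat\Pi$. Write
\[
\det(\eps I+\hat U+y\hat V)=\det(\eps I+\hat U)\det(I+y\hat G\hat V)
=\sum_{j=0}^{k'}d_jy^j .
\]
As $U+yV\in\I$, Cauchy's estimate gives $|d_j|\le K\Phi(\eps)$. The matrix
$\hat G$ commutes with $\hat\Pi$, so the Cayley--Hamilton theorem on the
range of $\hat\Pi$ gives
\[
\sum_{l=0}^{k'}(-1)^l\,d_{k'-l}\,(\hat G\hat V)^l\,\hat\Pi=0 .
\]
Multiply by $\hat\pi$ on the left and by $\eps\hat G\one$ on the right.
Since $k'\le k$, equation \eqref{eq:moments} yields $d_{k'}=o(\Phi(\eps))$.
Now $d_{k'}$ is the product of $\det(I-\hat\Pi+\hat V)$ and the determinant
of $\eps I+\hat U$ on the kernel of $\hat\Pi$. The latter stays away from
$0$, so
\begin{equation}
\label{eq:slow}
\det(I-\hat\Pi+\hat V)=o(\Phi(\eps)).
\end{equation}

Next let $Y\in\I$ be arbitrary with $\|Y\|\le1/2$. The element
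$V:=\Pi(1+Y)^{-1}Y\Pi$ is bounded, and it lies in $\I$ because
$A[\Pi]\one=\one$. Moreover
\[
\det(I-\hat\Pi+\hat Y)
=\det(I+\hat Y)\det\bigl(I-\hat\Pi(I+\hat Y)^{-1}\hat\Pi\bigr)
=\det(I+\hat Y)\det(I-\hat\Pi+\hat V).
\]
By \eqref{eq:slow}, the determinant is $o(\Phi(\eps))$ uniformly on the ball
of $\I$ with center $1-\Pi$ and radius $1/2$. The remark on balls in Step 2
gives $\Phi(0)=o(\Phi(\eps))$.

\emph{Step 5: $\Phi(\eps)\le K\Phi(0)$.}
Put $\tilde T:=e^{-\lambda_P(\theta)}\sum_ae^{\theta a}\,a$, again a formal
sum of one-letter words. Let $r$ and $\ell$ be the right and left Perron
vectors of $A[\tilde T]$, for the eigenvalue $1$, normalized by
$\phi r=\ell r=1$. Define $\I':=\{V\in\mathcal A:A[V]r=0\}$, and define
$\Phi'$ from $\I'$ as $\Phi$ was defined from $\I$.

We first show that $\Phi$ and $\Phi'$ agree up to constant factors. The
projections $\one\phi$ and $r\ell$ are polynomials in $A[T]$ and
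$A[\tilde T]$ respectively, with coefficients that are continuous in
$\theta$. Their product $r\ell\,\one\phi$ is a multiple of $r\phi$ by a
factor that stays away from $0$. So there is a bounded
$\Lambda_0\in\mathcal A$ with $A[\Lambda_0]=I+(r-\one)\phi$. This matrix
maps $\one$ to $r$, and it satisfies $(A[\Lambda_0]-I)^2=0$.

Put $\Lambda:=\Lambda_0+\tau(\Lambda_0-1)^2$, so that
$A[\Lambda]=A[\Lambda_0]$ for every $\tau$. We may assume that the
eigenvalues of $\hat\Lambda_0$ converge, and we fix $\tau$ so that
$x+\tau(x-1)^2\ne0$ at each of their limits $x$. Then
$A[\Lambda]\oplus\hat\Lambda$ is bounded and its determinant stays away from
$0$. By the Cayley--Hamilton theorem, there is a bounded polynomial
$\Lambda'$ in $\Lambda$ with $A[\Lambda']=A[\Lambda]^{-1}$ and
$\hat\Lambda'=\hat\Lambda^{-1}$. The bounded maps
$V\mapsto\Lambda V\Lambda'$ and $V\mapsto\Lambda'V\Lambda$ send $\I$ into
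$\I'$ and $\I'$ into $\I$ respectively. Both preserve $\det(zI+\hat V)$, so
$\Phi(s)/K\le\Phi'(s)\le K\Phi(s)$ for all $s$.

Now set $C:=(M+1)^{-1}\sum_{j=0}^M\tilde T^j$. Then $1-C\in\I'$ and $\hat C$
is non-negative. The evaluation of $\tilde T$ at $\hat B$ is a principal
submatrix of $e^{-\lambda_P(\theta)}B_\theta$, so by \eqref{eq:contra} its
spectral radius is at most $e^{-\eps}$. Thus $\rho(\hat C)\le1-\eps/4$.
Every $Y\in\mathcal A$ satisfies, entry-wise,
\[
|\hat Y|\le\|Y\|\,(I-\hat T/2)^{-1}
\le K\|Y\|\sum_{j<M}\hat T^j\le K\|Y\|\,\hat C .
\]
The middle inequality holds because the inverse is a polynomial in $\hat T$
of degree less than $M$, with bounded coefficients.

Given $V\in\I'$ with $\|V\|\le1$, put $Y:=1-C-V\in\I'$. Lemma \ref{lem:pos}
gives, for $|z|\le\eps/4$,
\[
|\det(zI+\hat V)|=|\det(zI+I-\hat C-\hat Y)|
\le K\max_{|y|\le1}|\det(I-\hat C-y\hat Y)|\le K\Phi'(0).
\]
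The left side is a polynomial in $z$ of degree at most $M$, so the bound
extends to $|z|\le\eps$ with a larger constant. Therefore
$\Phi(\eps)\le K\Phi(0)$. As $\Phi(\eps)>0$, this contradicts Step 4, and
Theorem \ref{thm:holder} is proved.

{\bf Example.}
Consider the chain on $\{-1,+1\}$ used as an illustration in
\cite{Duffy11}. It moves up with probability $1/16$ and down with
probability $3/16$, and has $\loynes=\log(15/13)$. It is not i.i.d., so its
order is $2$. The best rate for overestimation by $\eps$ has order $\eps^2$
if two or three phases are allowed, order $\eps^3$ if four or five are
allowed, and order $\eps^{11}$ if twenty are allowed. For i.i.d.\ increments
with $0<\loynes<\infty$, every phase counts and the order is $\eps^{M+1}$.
These orders also have a finite sample meaning. By \eqref{eq:finite} and
Proposition \ref{prop:ring}, no test based on $o(\eps^{-(k+1)})$
observations can separate $P$ from a suitable member of $\HM$ whose exponent
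is larger by $\eps$.

The same chain shows why our statements are one-sided. A rare burst, of the
kind familiar from unbounded i.i.d.\ increments \cite{Duffy15,Henkes26},
needs only one spare phase. Fix $0<x<\loynes$. Add a third phase that is
entered from the state $+1$ with probability $\eta$, and that is kept with a
probability in $(e^{-x},1)$ and otherwise left for the state $+1$. Let all
of these transitions emit $+1$. The resulting source has $\lambda_Q(x)>0$,
so $\loynes_Q<x$. Identifying the new phase with $+1$ in \eqref{eq:h} shows
that $h(Q|P)=O(\eta)$. By \eqref{eq:bahadur}, when $M\ge3$ no consistent
estimates make $P(\loynes(n)\le x)$ exponentially small.

{\bf Further questions.}
The constant $c_1$ comes from a compactness argument and is not explicit.
Does $J_M(\loynes_P+\eps)/\eps^{k+1}$ converge, and how does $J_M(x)$ decay
in $M$ when $x$ is fixed? The scheme \eqref{eq:est} optimizes over all of
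$\HM$, and we make no claim about its computational cost. Can the order
$\eps^{k+1}$ be attained by an estimator that is fast enough to be run
on-line?

\begin{thebibliography}{99}
\small
\bibitem{Abraham23} K. Abraham, E. Gassiat and Z. Naulet. Fundamental limits
for learning hidden Markov model parameters. \emph{IEEE Trans. Inform.
Theory} 69, 2023. arXiv:2106.12936.

\bibitem{Bahadur60} R. R. Bahadur. On the asymptotic efficiency of tests and
estimates. \emph{Sankhy\=a} 22:229--252, 1960.

\bibitem{Blackwell57} D. Blackwell and L. Koopmans. On the identifiability
problem for functions of finite Markov chains. \emph{Ann. Math. Statist.}
28:1011--1015, 1957.

\bibitem{Burkholder73} D. L. Burkholder. Distribution function inequalities
for martingales. \emph{Ann. Probab.} 1:19--42, 1973.

\bibitem{Chen95} J. Chen. Optimal rate of convergence for finite mixture
models. \emph{Ann. Statist.} 23:221--233, 1995.

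\bibitem{Dembo98} A. Dembo and O. Zeitouni. \emph{Large Deviations
Techniques and Applications}. Springer, second edition, 1998.

\bibitem{Duffield95} N. G. Duffield, J. T. Lewis, N. O'Connell, R. Russell
and F. Toomey. Entropy of ATM traffic streams: a tool for estimating QoS
parameters. \emph{IEEE J. Sel. Areas Commun.} 13:981--990, 1995.

\bibitem{Duffy05} K. Duffy and A. P. Metcalfe. The large deviations of
estimating rate functions. \emph{J. Appl. Probab.} 42:267--274, 2005.

\bibitem{Duffy11} K. R. Duffy and S. P. Meyn. Estimating Loynes' exponent.
\emph{Queueing Syst.} 68:285--293, 2011. arXiv:0910.5431.

\bibitem{Duffy15} K. R. Duffy and B. D. Williamson. Estimating large
deviation rate functions. arXiv:1511.02295, 2015.

\bibitem{Gassiat03} E. Gassiat and S. Boucheron. Optimal error exponents in
hidden Markov models order estimation. \emph{IEEE Trans. Inform. Theory}
49:964--980, 2003.

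\bibitem{Gassiat14} E. Gassiat and J. Rousseau. About the posterior
distribution in hidden Markov models with unknown number of states.
\emph{Bernoulli} 20:2039--2075, 2014.

\bibitem{Glynn94} P. W. Glynn and W. Whitt. Logarithmic asymptotics for
steady-state tail probabilities in a single-server queue. \emph{J. Appl.
Probab.} 31A:131--156, 1994.

\bibitem{Heinrich18} P. Heinrich and J. Kahn. Strong identifiability and
optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}
46:2844--2870, 2018.

\bibitem{Henkes26} Y. Henkes, B. P. G. van Parys and B. Zwart.
Decision-centric large deviations for data-driven capital buffers in ruin
models. arXiv:2607.17732, 2026.

\bibitem{Hoeffding65} W. Hoeffding. Asymptotically optimal tests for
multinomial distributions. \emph{Ann. Math. Statist.} 36:369--401, 1965.

\bibitem{Kleene56} S. C. Kleene. Representation of events in nerve nets and
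finite automata. In \emph{Automata Studies}, pages 3--41. Princeton
University Press, 1956.

\bibitem{Lindley52} D. V. Lindley. The theory of queues with a single
server. \emph{Proc. Cambridge Philos. Soc.} 48:277--289, 1952.

\bibitem{Loynes62} R. M. Loynes. The stability of a queue with
non-independent inter-arrival and service times. \emph{Proc. Cambridge
Philos. Soc.} 58:497--520, 1962.

\bibitem{Paschalidis01} I. Ch. Paschalidis and S. Vassilaras. On the
estimation of buffer overflow probabilities from measurements. \emph{IEEE
Trans. Inform. Theory} 47:178--191, 2001.

\bibitem{Walters82} P. Walters. \emph{An Introduction to Ergodic Theory}.
Springer, 1982.

\bibitem{Zeevi04} A. Zeevi and P. W. Glynn. Estimating tail decay for
stationary sequences via extreme values. \emph{Adv. Appl. Probab.}
36:198--226, 2004.
\end{thebibliography}

\end{document}
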